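# Inferring a correlation matrix from its dichotomies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finest pattern of mutual independence of a normal vector can be read from the dichotomies across which the mutual information vanishes. We ask what can be read from the *values* of these mutual informations. They do not change when variables change sign or when the covariance matrix is inverted. We prove that, for almost every correlation matrix, this is the only ambiguity. For $n\ge 4$ variables, the smallest number of dichotomies that identifies almost every correlation matrix in this sense is exactly $\binom n2+1$, out of $2^{n-1}-1$. If each correlation has the same known sign as the corresponding partial correlation, there are no exceptional matrices, and a concave maximization performs the reconstruction. An example with six variables shows that exceptions do occur in general.

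## 1 Introduction

A dichotomy of $n$ random variables $X_1,\dots,X_n$ is a split of their indices into two nonempty sets $a$ and $\bar a$. If the variables are jointly normal with correlation matrix $R$, twice the mutual information across the dichotomy is

$$J_a(R)=\ln\frac{\det R_{aa}\,\det R_{\bar a\bar a}}{\det R}.\tag{1}$$

Such quantities have mainly served to cluster variables (Chan et al., 2016; Ryabko, 2017). Marrelec and Giron (2023) showed that the dichotomies with $J_a=0$ determine the finest pattern of mutual independence $\mu(X)$. To estimate $\mu(X)$, they evaluate (1) at the sample correlation matrix for all $2^{n-1}-1$ dichotomies and turn each value into a test decision.

Our question is how much the values themselves say about the matrix. Two lines of work are close to it. The first is the principal minor assignment problem. A symmetric matrix is determined up to sign changes by its principal minors, that is, in the normal case, by all joint entropies (Engel and Schneider, 1980; Holtz and Sturmfels, 2007; Shadbakht and Hassibi, 2011; Rising et al., 2015). Reconstruction there starts by reading each $r_{ij}^2$ from a minor of order two. This step is unavailable for (1), where each observation involves the whole matrix.

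The second line concerns the connectivity function of a matroid, which is the combinatorial analogue of $a\mapsto J_a$. Seymour (1988) proved that two connected binary matroids with the same connectivity function are equal or dual, and that this fails for general matroids. Jowett et al. (2016) studied connectivity functions of polymatroids. To our knowledge, the identification question has not been considered for normal vectors.

We show that (1) determines almost every $R$ up to sign changes and inversion, and that $\binom n2+1$ well-chosen dichotomies are enough (Theorem 1). For $n\ge4$, no smaller family is enough (Theorem 2). In particular, the exponentially many statistics computed by Marrelec and Giron are almost surely determined by quadratically many of them.

Section 2 describes the symmetries of (1) and solves the case $n=3$. Section 3 contains the main results and their consequences for inference. Section 4 exhibits exceptional matrices, and Section 5 discusses what remains open. The longer proofs are in the appendices.

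## 2 Dichotomies, signs and inversion

We fix the notations (Section 2.1), describe two transformations that dichotomies cannot detect (Section 2.2), and show that they account for every ambiguity with three variables (Section 2.3).

### 2.1 Notations

Let $N=\{1,\dots,n\}$ and $d=\binom n2$. The set $\mathcal C$ of positive definite correlation matrices $R=(r_{ij})$ is an open convex subset of $\mathbb R^d$. "Almost every" refers to Lebesgue measure on $\mathcal C$. We write $\rho_{ij}$ for the partial correlation of $X_i$ and $X_j$ given all other variables.

A dichotomy is named after either of its sides, and braces are omitted, as in $J_i$ and $J_{ij}$. We set $J_\emptyset=J_N=0$. For a family $\mathcal A$ of dichotomies, $J_{\mathcal A}$ is the map $R\mapsto(J_a(R))_{a\in\mathcal A}$.

For $S\subseteq N$, let $\chi_a(S)=1$ if $S$ meets both $a$ and $\bar a$, and $\chi_a(S)=0$ otherwise. In the first case we say that $a$ *splits* $S$. For distinct $i,j,l$,

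$$\chi_a(ijl)=\tfrac12\left[\chi_a(ij)+\chi_a(il)+\chi_a(jl)\right].\tag{2}$$

### 2.2 Two symmetries

Let $R^*$ be the correlation matrix obtained by rescaling $R^{-1}$. Its off-diagonal entries are the $-\rho_{ij}$, and $R^{**}=R$. This is the usual duality of Gaussian independence models (Lněnička and Matúš, 2007).

**Definition 1.** A matrix is *equivalent* to $R$ if it equals $DRD$ or $DR^*D$ for a diagonal matrix $D$ with diagonal entries $\sigma_i=\pm1$.

These transformations form a commutative group $G$. Since $(I+E)^*=I-E+O(\|E\|^2)$, the differential at $I$ of an element of $G$ multiplies $r_{ij}$ by

$$s_{ij}=\eta\,\sigma_i\sigma_j,\tag{3}$$

where $\eta=-1$ if inversion is used and $\eta=1$ otherwise. For $n\ge3$, the group has $2^n$ elements.

**Proposition 1.** *Equivalent matrices have the same value of $J_a$ for every $a$.*

*Proof.* Expression (1) is unchanged by rescaling the variables. By Jacobi's identity for complementary minors,

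$$J_a(R)=\ln\det R_{aa}+\ln\det (R^{-1})_{aa},\tag{4}$$

which is symmetric in $R$ and $R^{-1}$. $\square$

For instance, let $n=3$, $r_{12}=r_{13}=1/2$ and $r_{23}=0$. Then $r^*_{12}=r^*_{13}=-1/\sqrt3$ and $r^*_{23}=1/3$. Under $R$, the variables $X_2$ and $X_3$ are independent. Under $R^*$, they are independent given $X_1$. Both models give $(e^{J_1},e^{J_2},e^{J_3})=(2,3/2,3/2)$, although $\det R=1/2$ and $\det R^*=4/9$.

Two cases of (4) will be useful:

$$t_i:=e^{J_i}=(R^{-1})_{ii},\qquad \gamma_{ij}:=e^{J_{ij}-J_i-J_j}=(1-r_{ij}^2)(1-\rho_{ij}^2).\tag{5}$$

### 2.3 Three variables

**Definition 2.** A family $\mathcal A$ *identifies* $R$ if every $R'\in\mathcal C$ with $J_{\mathcal A}(R')=J_{\mathcal A}(R)$ is equivalent to $R$.

**Proposition 2.** *For $n\le3$, the family of all dichotomies identifies every $R$.*

*Proof.* The case $n\le2$ is immediate. Let $n=3$ and $x=\det R$, and let $e_1,e_2,e_3$ be the elementary symmetric functions of $t_1,t_2,t_3$. For $\{i,j,l\}=N$,

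$$r_{jl}^2=1-t_ix,\qquad 2r_{12}r_{13}r_{23}=2+(1-e_1)x.$$

So the $t_i$ and $x$ determine $R$ up to sign changes. Squaring the second relation, substituting the first and dividing by $x$ gives

$$4e_3x^2+\left[(1-e_1)^2-4e_2\right]x+4=0.$$

The product of the roots is $1/e_3$. One root is $\det R$, so the other is $1/(e_3\det R)=\det R^*$. $\square$

## 3 Identification from dichotomies

We introduce the families of dichotomies to be used (Section 3.1) and state the main results (Section 3.2). We then treat a class of matrices with an explicit reconstruction (Section 3.3) and return to inference (Section 3.4).

### 3.1 Definition

**Definition 3.** Let $n\ge4$. A family $\mathcal A$ is *admissible* if it has the following two properties.

- **(A1)** The vectors $(\chi_a(ij))_{i<j}$, for $a\in\mathcal A$, span $\mathbb R^d$.
- **(A2)** There are real numbers $(c_a)_{a\in\mathcal A}$ such that $c(S)=\sum_a c_a\chi_a(S)$ is zero whenever $|S|=2$ and nonzero whenever $|S|=4$.

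A family containing an admissible family is admissible. Let $\mathcal A_4$ consist of the seven dichotomies of four variables. For $n\ge5$, let $\mathcal A_n$ consist of the singleton $\{1\}$ and all pairs $\{i,j\}$. In both cases $|\mathcal A_n|=d+1$.

**Proposition 3.** *The family $\mathcal A_n$ is admissible. For $n\ge5$, the pairs alone satisfy (A1).*

*Proof.* Let $n=4$. On sets of size two, $\chi_i+\chi_j-\chi_{ij}$ is twice the indicator of $\{i,j\}$, which gives (A1). For (A2), put $c_a=1$ on the four singletons and $c_a=-1$ on the other three dichotomies.

Let $n\ge5$. Suppose that $(x_{ij})$ is orthogonal to the vectors of all pairs, and put $x_i=\sum_{j\ne i}x_{ij}$. Then $x_i+x_j=2x_{ij}$. Summing over $j\neq i$ gives $(n-4)x_i+\sum_jx_j=0$. Summing this over $i$ gives $\sum_jx_j=0$, so all $x_i$ and all $x_{ij}$ vanish. This proves (A1).

For (A2), choose the coefficients so that

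$$c(S)=(n-2)\Big[(n-4)\chi_1(S)-\sum_{j\ne1}\chi_{1j}(S)\Big]+\sum_{i<j}\chi_{ij}(S).$$

If $|S|=2$, the bracket is $-2$ and the last sum is $2(n-2)$, so $c(S)=0$. If $|S|=4$, the last sum is $4n-10$, and the bracket is $-3$ when $1\in S$ and $-4$ otherwise. Hence $c(S)=n-4$ or $c(S)=-2$. $\square$

### 3.2 Relating dichotomies and correlations

**Theorem 1.** *Let $n\ge4$. Every admissible family identifies almost every correlation matrix. This holds in particular for $\mathcal A_n$ and for the family of all dichotomies.*

The proof is in Appendix B. The conclusion is global: the competing matrix $R'$ ranges over all of $\mathcal C$, and the correlations may be arbitrarily strong. The exceptional set is semialgebraic, so it lies in an algebraic hypersurface.

The size of $\mathcal A_n$ is optimal.

**Theorem 2.** *Let $n\ge4$.*

1. *If $|\mathcal A|\le d$, the set of matrices identified by $\mathcal A$ has measure zero.*
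2. *If $n\ge5$ and $\mathcal A$ consists of the $d$ pairs, there is a nonempty open set of matrices $R$ whose value $J_{\mathcal A}(R)$ is attained by at least $2^{d-n}$ pairwise inequivalent matrices.*

The proof is in Appendix C. For instance, with $n=10$, the 45 pairs can leave $2^{35}$ inequivalent candidates. Adding the single number $J_1$ almost always eliminates all but one of them.

### 3.3 Concordant signs

Given signs $s_{ij}=\pm1$, we say that $R$ is *concordant with $s$* if $s_{ij}r_{ij}\ge0$ and $s_{ij}\rho_{ij}\ge0$ for all $i<j$. With all signs positive, this is the class of totally positive (MTP$_2$) normal distributions (Karlin and Rinott, 1983).

**Theorem 3.** *Let $R$ be concordant with $s$, and let $t_i$ and $\gamma_{ij}$ be given by (5). Then $R$ is the unique maximizer of*

$$\Psi(M)=\ln\det M+2\sum_{i<j}\sqrt{t_it_j}\int_0^{s_{ij}m_{ij}}\sqrt{1-\frac{\gamma_{ij}}{1-u^2}}\;du$$

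*over the matrices $M\in\mathcal C$ with $0\le s_{ij}m_{ij}\le\sqrt{1-\gamma_{ij}}$ for all $i<j$. In particular, two MTP$_2$ correlation matrices with the same $J_i$ and $J_{ij}$ are equal.*

*Proof.* The domain is convex, and it contains $R$ by (5). Each integrand is nonincreasing and $\ln\det$ is strictly concave, so $\Psi$ is strictly concave. By (5), the integrand equals $|\rho_{ij}|$ at $u=|r_{ij}|$. The derivative of $\Psi$ at $R$ in a feasible direction $H$ is therefore

$$2\sum_{i<j}\sqrt{t_it_j}\,\left(-\rho_{ij}+s_{ij}|\rho_{ij}|\right)h_{ij}=0.\qquad\square$$

### 3.4 Inference

Matrices with a nontrivial pattern of independence form a null set, so they need a separate statement.

**Corollary 1.** *Fix a partition $\pi$ of $N$. For almost every choice of the blocks of a $\pi$-block-diagonal matrix $R\in\mathcal C$, the following holds. A matrix $R'\in\mathcal C$ has $J_a(R')=J_a(R)$ for all $a$ if and only if it is $\pi$-block-diagonal and each of its blocks is equivalent to the corresponding block of $R$.*

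*Proof.* If $J_b(R')=0$ for each block $b$ of $\pi$, then $R'$ is block-diagonal. For block-diagonal matrices, $J_a(R)=\sum_bJ_{a\cap b}(R_{bb})$. Apply Propositions 1 and 2 and Theorem 1 to each block. $\square$

Thus the zeros of $J$ give the blocks, and its other values give the distribution within each block, up to location, scale and one inversion.

Now consider $k>n$ independent observations of a nondegenerate normal vector, with sample correlation matrix $\hat R$. The test statistics of Marrelec and Giron are the numbers $(k-1)J_a(\hat R)$.

**Corollary 2.** *Let $n\ge4$. Whatever the true covariance matrix, the $d+1$ statistics indexed by $\mathcal A_n$ almost surely determine $\hat R$ up to equivalence. They therefore determine all $2^{n-1}-1$ statistics and the estimate $\hat\mu(X)$. Together with the sign of $\det\hat R^*-\det\hat R$, they almost surely determine $\hat R$ up to sign changes.*

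*Proof.* The matrix $\hat R$ has a density on $\mathcal C$, so Theorem 1 and Proposition 1 give the first two claims. The analytic function $\det R^*-\det R$ is not identically zero, as the example of Section 2.2 shows after adding independent variables. It is therefore nonzero almost everywhere. It is invariant under sign changes and changes sign under inversion. $\square$

The missing bit has a known meaning. The quantity $\frac12\ln(\det R^*/\det R)$ is the O-information of Rosas et al. (2019), whose sign classifies a system as dominated by redundancy or by synergy. Generically, this sign is the only scale-free feature of a normal vector that its dichotomies fail to reveal.

## 4 Toy example

The words "almost every" cannot be removed from Theorem 1, even when all dichotomies are used and no correlation vanishes. Consider the conference matrix

$$C=\begin{pmatrix}0&1&1&1&1&1\\1&0&1&-1&-1&1\\1&1&0&1&-1&-1\\1&-1&1&0&1&-1\\1&-1&-1&1&0&1\\1&1&-1&-1&1&0\end{pmatrix},\qquad C^2=5I.$$

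For $0<x<1/\sqrt5$, let $R=I+xC$. Then $R^{-1}=(I-xC)/(1-5x^2)$ and $R^*=I-xC$. By (4), the quantity $(1-5x^2)^{|a|}e^{J_a}$ equals

$$1,\qquad(1-x^2)^2,\qquad(1-3x^2)^2-4x^6$$

for $|a|=1,2,3$, respectively. All 31 values are therefore unchanged when the variables are permuted.

Every matrix equivalent to $R$ has $r_{12}r_{23}r_{34}r_{41}=x^4$. Exchanging variables 3 and 4 gives a matrix for which this product is $-x^4$. Hence $R$ is not identified.

## 5 Discussion

The statistics used to extract the finest pattern of mutual independence retain nearly everything in the correlation matrix, and they are highly redundant. In the two applications of Marrelec and Giron, which have 6 and 10 variables, Corollary 2 says that 16 of the 31 statistics, and 46 of the 511, determine the others.

This is a statement about exact values. Outside the setting of Theorem 3, we give neither an efficient reconstruction algorithm nor a stability bound. For weak correlations, the proof recovers the signs from terms of order four, so reconstruction from rounded values may be poorly conditioned.

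Two structural questions remain open. We do not know whether the family of all dichotomies leaves only finitely many candidates for *every* $R$. We also do not know whether, in Theorem 1, (A2) can be replaced by the sole condition $|\mathcal A|>d$.

## A Preliminary results

We use the following facts about semialgebraic sets (Bochnak et al., 1998):

- A semialgebraic map does not increase dimension, and preserves it if its fibers are finite.
- A connected open subset of $\mathbb R^d$ stays connected when a relatively closed semialgebraic subset of dimension at most $d-2$ is removed.
- The real points of a complex algebraic set of dimension $m$ form a set of real dimension at most $m$.

These facts apply to $J_{\mathcal A}$ after taking coordinatewise exponentials, since each $e^{J_a}$ is rational.

**Lemma 1.** *Suppose that every pair is split by some member of $\mathcal A$, as is the case under (A1). Then $J_{\mathcal A}:\mathcal C\to\mathbb R^{\mathcal A}$ is proper, and $r_{ij}^2\le\sum_{a\in\mathcal A}J_a(R)$ for all $i\ne j$.*

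*Proof.* The function $a\mapsto J_a$ is nonnegative, and it is submodular because entropy is. Hence $J_{a\cap b}\le J_a+J_b$. The set $\{i\}$ is the intersection of the sides containing $i$ of the members of $\mathcal A$. Therefore $J_i\le L:=\sum_{a\in\mathcal A}J_a$.

By (5), $\operatorname{tr}R^{-1}\le ne^L$. A bound on $L$ thus confines $R$ to a compact subset of $\mathcal C$. Finally, monotonicity of mutual information gives $r_{ij}^2\le-\ln(1-r_{ij}^2)\le J_i$. $\square$

**Lemma 2.** *For $n\ge4$, the set $Z_0$ of matrices fixed by some nontrivial element of $G$ is closed in $\mathcal C$, semialgebraic, and of dimension at most $d-2$.*

*Proof.* Only the dimension needs an argument. A matrix fixed by a nontrivial sign change has at least $n-1$ vanishing correlations.

Suppose that $R=DR^*D$. With $T=\operatorname{diag}(t_i)$, this reads $R^{-1}=T^{1/2}DRDT^{1/2}$. The matrix $\Sigma=T^{1/4}RT^{1/4}$ then satisfies $D\Sigma D=\Sigma^{-1}$, so $D(\ln\Sigma)D=-\ln\Sigma$. Thus $\ln\Sigma$ is supported on the entries with $\sigma_i\ne\sigma_j$. It ranges over a space of dimension at most $\lfloor n^2/4\rfloor\le d-2$, and $R$ is a smooth function of it. $\square$

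**Lemma 3.** *Let $n\ge4$. If signs $s_{ij}=\pm1$ have product $1$ along every 4-cycle of the complete graph on $N$, then they are of the form (3).*

*Proof.* The product of the signs of two triangles sharing an edge is the sign of a 4-cycle. Hence all triangles have the same sign $\eta$. Take $\sigma_1=1$ and $\sigma_j=\eta s_{1j}$. $\square$

For $|S|=4$, let $q_S$ be the sum, over the three 4-cycles with vertex set $S$, of the product of the $r_{ij}$ along the cycle. Under (A2), put

$$Q=\sum_{|S|=4}c(S)\,q_S.$$

This polynomial is multilinear, and the monomial of every 4-cycle appears in it with a nonzero coefficient.

**Lemma 4.** *Under (A1), there are linear combinations $g_{ij}$ of the $J_a$, $a\in\mathcal A$, such that near the identity*

$$g_{ij}=r_{ij}^2+O(\|r\|^3).$$

*Under (A2), the function $h=\sum_ac_aJ_a$ satisfies*

$$h=2Q+O(\|r\|^5).$$

*Proof.* Write $R=I+E$. For small $E$, real or complex,

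$$\ln\det R_{aa}=\sum_{m\ge2}\frac{(-1)^{m-1}}m\operatorname{tr}(E_{aa})^m.$$

Expand the traces over closed walks. In (1), the walks contained in $a$ or in $\bar a$ cancel. Grouping the other walks by their vertex set gives

$$J_a=\sum_{|S|\ge2}\chi_a(S)\,w_S,$$

where $w_S$ does not depend on $a$ and $w_S=O(\|r\|^{|S|})$. We have $w_{ij}=r_{ij}^2+O(\|r\|^4)$. For $|S|=4$, we have $w_S=2q_S+O(\|r\|^5)$, since each 4-cycle corresponds to eight closed walks.

The first claim now follows from (A1). Under (A2), $c(S)$ vanishes for $|S|=2$, and hence for $|S|=3$ by (2). This gives the second claim. $\square$

## B Proof of Theorem 1

Let $\mathcal A$ be admissible and write $J=J_{\mathcal A}$. We show that the critical set of $J$ has codimension at least two, and that $\mathcal A$ identifies an open set of weakly correlated matrices. The first fact then allows us to extend the second to almost all of $\mathcal C$.

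### B.1 The critical set

**Lemma 5.** *The set $Z=\{R\in\mathcal C:\operatorname{rank}\mathrm dJ(R)<d\}$ has dimension at most $d-2$.*

*Proof.* On the space of complex symmetric matrices $\Sigma$, of dimension $d+n$, consider the polynomial map $\Phi$ with components

$$P_0=\det\Sigma,\qquad P_a=\det\Sigma_{aa}\det\Sigma_{\bar a\bar a}\quad(a\in\mathcal A).$$

Let $Y$ be the algebraic set on which $\operatorname{rank}\mathrm d\Phi\le d$. For every invertible diagonal matrix $D$, we have $\Phi(D\Sigma D)=(\det D)^2\Phi(\Sigma)$. So $Y$ is invariant under these rescalings.

Near a matrix with unit diagonal and nonzero principal minors, use the coordinates $\Sigma=DRD$, where $R$ has unit diagonal. Then $P_a/P_0=e^{J_a(R)}$ and $P_0=(\det D)^2\det R$. Consequently

$$\operatorname{rank}\mathrm d\Phi=1+\operatorname{rank}\mathrm dJ.\tag{6}$$

The matrices $DRD$ with $R\in Z$ and $D$ positive thus lie in $Y$, and they form a set of dimension $\dim Z+n$. It suffices to prove that $Y$ has codimension at least two.

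*Step 1: lines that avoid $Y$.* Fix an index $i$, and let $j,l$ range over the other indices. For $y\in\mathbb C$, let $\Sigma^i(y)$ have entries

$$\Sigma_{ii}=y,\qquad\Sigma_{ij}=1,\qquad\Sigma_{jj}=1,\qquad\Sigma_{jl}=0\quad(j\ne l).$$

Consider the $(d+1)$-dimensional space of tangent vectors that change $\Sigma_{ii}$ by $x_0$, $\Sigma_{ij}$ by $x_j$, and $\Sigma_{jl}$ by $x_{jl}$ for $j\neq l$. If the side of $a$ containing $i$ is $\{i\}\cup b$, the Schur complement formula gives

$$\mathrm dP_a=x_0-2\sum_{j\in b}x_j+2\sum_{\{j,l\}\subseteq b}x_{jl}.$$

The same formula holds for $P_0$, with $b=N\setminus\{i\}$. By (2),

$$\mathrm dP_a-\mathrm dP_0=\sum_j\Big(2x_j-\sum_{l\ne j}x_{jl}\Big)\chi_a(ij)-\sum_{j<l}x_{jl}\,\chi_a(jl).$$

If $\mathrm d\Phi$ annihilates the vector, (A1) forces $x_{jl}=0$ and $x_j=0$, and then $x_0=0$. Therefore

$$\Sigma^i(y)\notin Y\qquad\text{for all }i\in N\text{ and }y\in\mathbb C.\tag{7}$$

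In particular, $Y$ is not the whole space. Suppose that it has a component $\{F=0\}$, with $F$ irreducible and nonconstant. The group of rescalings is connected, so it preserves this component and multiplies $F$ by scalars. Hence there are integers $m_i\geq0$ such that the index $i$ occurs exactly $m_i$ times in every monomial of $F$, a factor $\Sigma_{ii}$ counting twice.

*Step 2: $F(I)\ne0$.* Let $F_0$ be the restriction of $F$ to matrices with unit diagonal. It is a nonzero polynomial in $r$, because the rescalings of such matrices are dense. Let $F_{\rm low}$ be its nonzero homogeneous part of lowest degree.

By (6), the Jacobian determinant of any $d$ linear combinations of the $J_a$ vanishes on $\{F_0=0\}$ near $r=0$. By the Nullstellensatz for convergent power series, $F_0$ divides a power of this determinant. So $F_{\rm low}$ divides a power of its lowest homogeneous part.

Apply this first to the functions $g_{ij}$ of Lemma 4. The lowest part is $2^d\prod_{i<j}r_{ij}$, so $F_{\rm low}$ is a monomial. Next, replace one function $g_{ij}$ by $h$. The lowest part becomes

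$$2^d\,\frac{\partial Q}{\partial r_{ij}}\prod_{\{l,m\}\ne\{i,j\}}r_{lm}.$$

This polynomial is nonzero and does not involve $r_{ij}$. Hence $r_{ij}$ does not divide $F_{\rm low}$. As this holds for every pair, $F_{\rm low}$ is a nonzero constant, and $F(I)\ne0$.

*Step 3: contradiction.* By Step 2, all the $m_j$ are even and $F$ contains the monomial $\prod_j\Sigma_{jj}^{m_j/2}$ with coefficient $F(I)$. Choose $i$ with $m_i>0$. A monomial of $F$ divisible by $\Sigma_{ii}^{m_i/2}$ contains no other entry of row $i$. So the coefficient of $y^{m_i/2}$ in $F(\Sigma^i(y))$ is $F(I)\ne0$. This nonconstant polynomial in $y$ has a complex root, which contradicts (7). $\square$

### B.2 Weak correlations

**Lemma 6.** *The family $\mathcal A$ identifies every matrix in some nonempty open subset of $\mathcal C$.*

*Proof.* Identify $\mathbb R^d$ with the symmetric matrices with zero diagonal, and write $s\circ E$ for the entrywise product. If a sign pattern $s$ is not of the form (3), Lemma 3 shows that the polynomial $Q(s\circ E)-Q(E)$ is nonzero. We can therefore fix $E\in\mathbb R^d$, with no zero coordinate, such that $Q(s\circ E)\ne Q(E)$ for all these patterns.

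We claim that $I+\varepsilon H$ is identified whenever $\varepsilon>0$ and $\|H-E\|$ are small enough. If not, there are $\varepsilon_m\downarrow0$, $H_m\to E$, and matrices $R'_m$ inequivalent to $R_m=I+\varepsilon_mH_m$ with $J(R'_m)=J(R_m)$.

Since $J(R_m)=O(\varepsilon_m^2)$, Lemma 1 gives $R'_m=I+\varepsilon_mH'_m$ with $H'_m$ bounded. Along a subsequence, $H'_m\to E'$. The functions $g_{ij}$ and $h$ agree at $R_m$ and $R'_m$. By Lemma 4, it follows that $E'=s\circ E$ for some sign pattern $s$, and that $Q(E')=Q(E)$. Thus $s$ is of the form (3). Applying the corresponding element of $G$ to $R'_m$, we may assume that $H'_m\to E$.

The map

$$\Gamma(\varepsilon,H)=\Big(\varepsilon,\ \big(\varepsilon^{-2}g_{ij}(I+\varepsilon H)\big)_{i<j}\Big)\tag{8}$$

extends analytically to $\varepsilon=0$, with $\Gamma(0,H)=(0,H\circ H)$. Its differential at $(0,E)$ is invertible, so it is injective near this point. Hence $H'_m=H_m$ for large $m$, a contradiction. $\square$

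### B.3 Arbitrary correlations

Let $B=J^{-1}(J(Z))$. This set is closed in $\mathcal C$, since $Z$ is closed and $J$ is proper. By Lemma 5, $J(Z)$ has dimension at most $d-2$. On $\mathcal C\setminus Z$, the map $J$ is an immersion, so its fibers there are discrete and semialgebraic, hence finite. It follows that $\dim B\le d-2$. The set $U=\mathcal C\setminus B$ is therefore open, connected and of full measure.

For $R\in U$, the fiber $J^{-1}(J(R))$ is compact and avoids $Z$, so it is finite. Let $\nu(R)$ be its cardinality. We claim that every point of $U$ has a neighborhood on which $\nu$ is almost everywhere constant.

Let $R_1\in U$ have fiber $\{R_1,\dots,R_p\}$. Choose disjoint open neighborhoods $V_j$ of the $R_j$ that $J$ embeds onto analytic submanifolds $M_j$. There is an open neighborhood $O$ of $J(R_1)$ with two properties:

- $J^{-1}(O)\subseteq\bigcup_jV_j$, by properness.
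- Each $M_j\cap O$ is the zero set of an analytic map $\phi_j$ defined on $O$.

Let $V\subseteq U\cap J^{-1}(O)$ be a connected open neighborhood of $R_1$. For $R\in V$,

$$\nu(R)=\#\{j:\phi_j(J(R))=0\}.$$

Each analytic map $\phi_j\circ J$ either vanishes identically on $V$ or vanishes only on a null set. This proves the claim.

Since $U$ is connected, $\nu$ is almost everywhere equal to a single integer. By Lemma 6, this integer is at most $2^n$. By Lemma 2, almost every $R$ has exactly $2^n$ equivalent matrices, and all of them lie in its fiber. So the fiber of almost every $R$ is its equivalence class. $\square$

## C Proof of Theorem 2

The first part adapts a degree argument from the global rigidity of frameworks (Gortler et al., 2010; see also Hendrickson, 1992). We use the following standard form of the degree modulo two. For a proper smooth map between manifolds of the same dimension, both without boundary and with connected target, the parity of the number of preimages is the same for all regular values.

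*Part 1.* Write $J=J_{\mathcal A}$. By analyticity, $\mathrm dJ$ attains its maximal rank on an open set of full measure. If this rank is less than $d$, the constant rank theorem shows that almost every matrix lies in a fiber of positive dimension, and is not identified.

Assume then that $|\mathcal A|=d$ and that $J$ is a local diffeomorphism almost everywhere. Every pair $\{i,j\}$ is split by some member of $\mathcal A$. Otherwise, replacing $X_i$ by $X_i+uX_j$ would leave $J$ unchanged while changing $r_{ij}$ at rate $1-r_{ij}^2$ at $u=0$, and $\mathrm dJ$ would be singular everywhere. Hence $J$ is proper, by Lemma 1.

By Lemma 2 and properness, $W=\mathbb R^d\setminus J(Z_0)$ is open and connected. The finite group $G$ acts freely on $J^{-1}(W)$. The quotient $J^{-1}(W)/G$ is thus a $d$-dimensional manifold without boundary, and $J$ induces a proper smooth map from it to $W$.

A point with a negative coordinate belongs to $W$ and has no preimage. Therefore every regular value in $W$ is attained by an even number of equivalence classes. By Sard's theorem, the critical values and $J(Z_0)$ form a null set. Its preimage is null, because $J$ is a local diffeomorphism almost everywhere. For almost every $R$, the value $J(R)$ is therefore attained by at least two equivalence classes.

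*Part 2.* By Proposition 3, the functions $g_{ij}$ of Lemma 4 can be built from the $d$ pairs alone. They are linearly independent, so they are obtained from the $J_{ij}$ by an invertible linear transformation.

Fix $E\in\mathbb R^d$ with no zero coordinate. The map (8) is a local diffeomorphism at each of the $2^d$ points $(0,s\circ E)$, and these points have the same image. For $(\varepsilon,H)$ close to $(0,E)$ with $\varepsilon>0$, at least $2^d$ matrices of $\mathcal C$ therefore share the value $J(I+\varepsilon H)$. An equivalence class contains at most $2^n$ of them. $\square$
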